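# Kakeya sets and overshooting gradient steps on Wasserstein 1 Kantorovich potentials

Claude

*Autonomous unpublished manuscript*

**Abstract.** A gradient step on a Wasserstein 1 Kantorovich potential moves each point of a source distribution a fixed distance towards its destination, and possibly past it. Milne, Bilocq and Nachman built an algorithm on such steps, and left open whether a step that overshoots preserves absolute continuity. We show that it does when source and target are mutually singular. Our main result is that no higher integrability can be added to this conclusion. Fix a compactly supported source with a density, a smooth compact submanifold without boundary of positive dimension and codimension at least 2, and a superlinear function $\Phi$. For a Baire generic target density on the submanifold, every step size that overshoots produces a density $\rho$ with $\int\Phi(\rho)=\infty$. In particular, with exact potentials the first iterate of the algorithm generically has infinite entropy. The cause is that continuations of transport rays can form a Kakeya type set. For targets with $N$ atoms in $\mathbb R^d$, separated from a source of bounded density, we give an explicit example in which bounded steps place all overshooting mass in a set of volume $O((\log N)^{-(d-1)})$. We prove that this rate is optimal when $d=2$.

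## 1 Introduction

Consider compactly supported probability measures $\mu$ and $\nu$ on $\mathbb R^d$, $d\ge2$. Throughout, $\mu$ has a density $\rho$ with respect to Lebesgue measure $\mathcal L_d$. The Wasserstein 1 distance has the primal and dual expressions
$$W_1(\mu,\nu)=\min_{T_\#\mu=\nu}\int|x-T(x)|\,d\mu=\max_{\operatorname{Lip}(u)\le1}\int u\,d(\mu-\nu).$$
A minimizer $T$ is an optimal transport map, and a maximizer $u$ is a Kantorovich potential.

Milne, Bilocq and Nachman [1] proved that if $\nu$ lies on a $C^1$ submanifold of codimension at least 2, then $T$ is unique and is determined by $u$: one follows $-\nabla u$ to the end of the transport ray. Their algorithm, Trust the Critics (TTC), replaces this variable displacement by a constant $\eta>0$, producing
$$\mu_\eta=(I-\eta\nabla u)_\#\mu .$$
It takes $\eta=W_1(\mu,\nu)$ and then repeats with $\mu_\eta$ as the source. Set
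$$\ell=\operatorname*{ess\,inf}_{\mu}|x-T(x)|.$$
We say that the step *overshoots* if $\eta>\ell$, since a positive amount of mass then passes its destination.

To iterate, one needs $\mu_\eta$ to have a density. This was known for $\eta<\ell$ [2]. For overshooting steps it is assumed in Section 4 of [1] and proposed there as an open problem. We first confirm the assumption.

**Theorem 1.** *If $\mu$ and $\nu$ are mutually singular, then for every $\eta>0$ the measure $\mu_\eta$ is independent of the choice of potential and has a density $\rho_\eta$. If $\eta<\ell$, then $\|\rho_\eta\|_\infty\le(1-\eta/\ell)^{-d}\|\rho\|_\infty$.*

The last estimate is standard, and one would like a substitute for it when $\eta>\ell$. For a finitely supported target and bounded $\rho$ there is one: $\rho_\eta\in L^p$ for all $p<d/(d-1)$. Our main theorem shows that no such conclusion survives on a manifold of positive dimension.

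From now on, $M\subset\mathbb R^d$ is a compact $C^\infty$ submanifold without boundary, with
$$1\le\dim M\le d-2.$$
We write $\mathcal D(M)$ for the complete metric space of probability densities on $M$ with the $L^1$ distance.

**Theorem 2.** *Fix $\mu$, $M$, and a Borel function $\Phi:[0,\infty)\to[0,\infty)$ with $\Phi(s)/s\to\infty$ as $s\to\infty$. For all $\nu$ in a residual subset of $\mathcal D(M)$,*
$$\int\Phi(\rho_\eta)\,d\mathcal L_d=\infty\qquad\text{for every }\eta>\ell .$$

Take $\Phi(s)=s\log(1+s)$ and a smooth source. For a generic target, $\rho_\eta$ is bounded when $\eta<\ell$. When $\eta>\ell$, its entropy $\int\rho_\eta\log\rho_\eta$ is infinite, and so it lies in no $L^p$ with $p>1$.

The concentration behind this result can involve almost all of the overshooting mass. Let $\pi$ be the nearest point projection onto $M$, which is defined almost everywhere. Let $\mathrm{II}_y(e)$ be the acceleration in $\mathbb R^d$ of the geodesic of $M$ through $y$ with velocity $e$.

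**Theorem 3.** *Let $R>0$ satisfy $|\mathrm{II}_y(e)|\le 1/R$ for all $y\in\operatorname{spt}(\pi_\#\mu)$ and all unit $e\in T_yM$. For every $\delta>0$ there are an open set $E$ with $\mathcal L_d(E)<\delta$ and a target $\nu$ with a smooth positive density on $M$ with the following property. For all $x$ outside a set of $\mu$ measure less than $\delta$, we have $|T(x)-\pi(x)|<\delta$ and*
$$x-\eta\nabla u(x)\in E\qquad\text{whenever}\quad 0\le\eta-|x-T(x)|\le R .$$

Finally, we quantify the effect for finite data sets. Let $\mathcal A_N$ be the class of pairs $(\mu,\nu)$ supported in $[0,1]^d$ such that $\rho\le4^d$, the supports are at distance at least $1/2$, and $\nu$ is supported on at most $N$ points.

**Theorem 4.**

*(a) For all large $N$ there are a pair in $\mathcal A_N$, with $\nu$ uniform on its atoms, and a set $E$ with*
$$\mathcal L_d(E)\le C_d(\log N)^{-(d-1)}$$
*that receives all overshooting mass for every $\eta\le3$. Moreover, $\mu_\eta(E)=1$ for $2\le\eta\le3$.*

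*(b) Let $d=2$ and $N\ge2$. For every pair in $\mathcal A_N$, every $\eta\le3$, and every Borel set $E$ of area $|E|\in(0,1]$,*
$$\mu_\eta(E)\le C\sqrt{|E|\log(N/|E|)},$$
*with $C$ absolute. In particular, $\mu_\eta(E)\ge1/2$ forces $|E|\ge c/\log N$.*

To summarize, we make three contributions.

1. We justify the absolute continuity assumption of [1], for singular targets and exact potentials recomputed at each step.
2. We show that it cannot be improved to any higher integrability, for any source and any manifold $M$ as above.
3. We determine, in the plane, the order of the worst compression over the class $\mathcal A_N$.

Section 2 reviews earlier work. Section 3 gives background and outlines the arguments, and Section 4 draws consequences for TTC. Section 5 lists what remains open. Complete proofs are in the Appendix.

## 2 Related work

The closest result is Theorem 1 of [2], which gives a formula for $\rho_\eta$ when $\eta<\ell$. In that range the step is injective. The $L^p$ estimates for interpolating measures in [3] likewise concern mass that has not yet arrived. Our proof of Theorem 1 rests on the Lipschitz coordinates of Caffarelli, Feldman and McCann [4] and on the familiar fact that the Jacobian along a ray is a polynomial. We use these coordinates on whole lines, where they are no longer injective.

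Colombo and Indrei [5] and Dweik [6] prescribe transport rays in order to obtain irregular optimal maps and transport densities. Xu and Li [7] show that forward Euler steps for the Wasserstein gradient flow of the Kullback–Leibler divergence can destroy smoothness. Theorem 2 concerns integrability, and it holds for an arbitrary source and for all overshooting step sizes at once.

The geometric mechanism is borrowed from harmonic analysis. Besicovitch [8] and Perron [9] compressed families of thin triangles by repeated subdivision. Fefferman [10] used disjoint rectangles that overlap heavily after each is translated along its own axis, and this is the model for our examples. The volume computation in Theorem 4(a) is a coordinatewise version of a classical planar one; see Keich [11], and Sawyer's construction as presented in [12]. Theorem 4(b) adapts the $L^2$ argument of Córdoba [13]. What we add is the realization of this compression by optimal transport rays, in Theorems 2 and 3 with both the source and the curved manifold prescribed.

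## 3 Theoretical results

### 3.1 Background on transport rays

For a 1-Lipschitz function $u$, call a segment $[x,y]$ *saturated* if $x\ne y$ and $u(x)-u(y)=|x-y|$. Transport rays are the maximal saturated segments. We use the existence of optimal maps and the following facts. See Section 3.1 of [14], and for (c) see [4] or Proposition 6 of [1].

**Lemma 5.** *Let $u$ be 1-Lipschitz on $\mathbb R^d$.*

*(a) If $T_\#\mu=\nu$, then $T$ and $u$ are both optimal if and only if $u(x)-u(T(x))=|x-T(x)|$ for $\mu$ almost every $x$.*

*(b) On a saturated segment $[x,y]$ the function $u$ is affine. It is differentiable at interior points, with gradient $(x-y)/|x-y|$. The same formula holds at $x$ if $u$ is differentiable there.*

*(c) The gradient $\nabla u$ is Lipschitz on the closed set $A_j$ of midpoints of saturated segments of length $2/j$.*

We specify targets through functions on $M$. For $\phi\in C(M)$, put
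$$u_\phi(x)=\min_{y\in M}\big(|x-y|+\phi(y)\big).\tag{1}$$
Part (a) of the next lemma is a form of the main theorem of [1].

**Lemma 6.**

*(a) For almost every $x$, the minimizer $T_\phi(x)$ in (1) is unique. The map $T_\phi$ is optimal from $\mu$ to $\nu_\phi:=(T_\phi)_\#\mu$, with potential $u_\phi$.*

*(b) Every probability measure $\nu$ on $M$ equals $\nu_\phi$ for some 1-Lipschitz $\phi$, and its optimal map $T_\nu$ is unique.*

*(c) Let $W\subset\mathbb R^d\times M$ be Borel, with open sections $W_x$. Then $\mu\{x:T_\phi(x)\in W_x\}$ is lower semicontinuous in $\phi\in C(M)$, and $\mu\{x:T_\nu(x)\in W_x\}$ is weakly lower semicontinuous in $\nu$.*

### 3.2 Proof sketch for Theorem 1

Label each line carrying a ray by its intersection with a transversal hyperplane, and use arclength as the remaining coordinate. The gradient step is then a translation in arclength. The Jacobian of these coordinates is a nonzero polynomial on almost every line. Hence the coordinates preserve null sets in both directions, however often the lines cross.

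### 3.3 Proof sketches for Theorems 2 and 3

For $x\notin M$ and $y\in M$, write
$$v(x,y)=\frac{x-y}{|x-y|},\qquad \Gamma(x,y,t)=y-t\,v(x,y).$$
A gradient step sends $x$ to $\Gamma(x,T(x),\eta-|x-T(x)|)$.

For functions on $M$, the symbols $\nabla$ and $\nabla^2$ denote the Riemannian gradient and Hessian. If $v$ is a unit vector and $t>0$, the distance from $y-tv$, restricted to $M$, has Hessian at $y$ equal to
$$Q_{y,v,t}(e)=\frac{|e|^2-(v\cdot e)^2}{t}+v\cdot\mathrm{II}_y(e).$$
Both theorems follow from one construction.

**Proposition 7.** *Let $\phi_0\in C^\infty(M)$, $R>0$ and $b<1$. Suppose that for $\mu$ almost every $x$, with $y=T_{\phi_0}(x)$ and $v=v(x,y)$,*
$$|\nabla\phi_0(y)|\le b,\qquad Q_{y,v,R}-\nabla^2\phi_0(y)\ \text{ has a nonnegative eigenvalue}.\tag{2}$$
*Then for every $\delta>0$ there are $\phi\in C(M)$ with $\|\phi-\phi_0\|_\infty<\delta$ and an open set $E$ with $\mathcal L_d(E)<\delta$ such that*
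$$\mu\{x:\Gamma(x,T_\phi(x),t)\in E\text{ for all }t\in[0,R]\}>1-\delta .$$

*Proof sketch.* Suppose that $M$ is flat near the targets and $\phi_0=0$. If $\phi$ is a minimum of paraboloids with Hessian $\lambda\,\mathrm{Id}$, the rays form beams that refocus at distance about $1/\lambda$ beyond $M$. Near that distance they occupy very little volume.

Such a $\phi$ is a uniform limit of minima of paraboloids with any larger $\lambda$. Passing to a close approximation splits each beam into thinner beams that focus earlier. It moves most rays so little that the previous compression persists. Raising $\lambda$ in small increments compresses the rays at every distance in turn. ∎

Theorem 3 is obtained from $\phi_0=0$. For Theorem 2, we divert a small amount of mass from a given target into a beam satisfying (2). We compress this fixed amount into an arbitrarily small volume and apply Baire's theorem.

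**Remark 8.** Theorem 1 fails for arbitrary pairs. If $\mu=\nu$ is uniform on $B(0,\eta)$, then $|x|^2/(2\eta)$ extends to a potential, and $\mu_\eta$ is a Dirac mass. Theorem 2 fails when $\dim M=0$. For bounded $\rho$, polar coordinates about the atoms $y_i$ give $\rho_\eta(z)\le C\sum_i|z-y_i|^{1-d}$.

### 3.4 Proof sketch for Theorem 4

For (a), we send $(\xi,0)$ to $(Y(\xi),1)$, where $Y$ averages $n$ dyadic roundings of $\xi$. At small scales these segments are optimal for the Euclidean cost. Their continuations have cross sections of measure $O(n^{-(d-1)})$, and $n$ is comparable to $\log N$.

For (b), disjointness of the incoming rays limits how many continuations can cross at a given angle. Each dyadic range of angles adds a constant to the squared $L^2$ norm, and only logarithmically many ranges matter.

## 4 Consequences for practical algorithms

**Corollary 9.**

*(a) Suppose $\nu$ is singular with respect to $\mathcal L_d$ and an exact potential is computed at each step. Then every iterate of TTC has a density, whatever the step sizes.*

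*(b) For every $\nu$ on $M$, the TTC step $\eta=W_1(\mu,\nu)$ overshoots. Hence for generic $\nu\in\mathcal D(M)$, the first exact iterate has infinite entropy.*

*(c) If $M\subset\operatorname{spt}\mu$, then $\ell=0$ for every $\nu$ on $M$. Hence for generic $\nu\in\mathcal D(M)$, every $\eta>0$ gives infinite entropy.*

*Proof.* Part (a) follows from Theorem 1 by induction.

For (b), if $W_1(\mu,\nu)=\ell$ then $|x-T(x)|=\ell$ almost everywhere. Thus $\mu_\ell=\nu$, contrary to Theorem 1.

For (c), write $\nu=\nu_\phi$ and let $y_*$ minimize $\phi$. Then (1) gives $|x-T_\phi(x)|\le|x-y_*|$, and $y_*\in\operatorname{spt}\mu$.

The entropy statements follow from Theorem 2. ∎

Case (c) covers sources that fill a neighbourhood of the data manifold, so reducing the step size does not avoid the problem there. The set $E$ in Theorem 3 does not depend on $\eta$, so randomizing the step within the stated range does not avoid the compression. These results restrict analyses based on entropy or $L^p$ norms. They make no claim about convergence in $W_1$, or about approximate or reused critics.

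## 5 Conclusion

For targets on a smooth compact submanifold of positive dimension and codimension at least 2, an overshooting step always produces an $L^1$ density, and this is the best integrability available in general. Two questions remain. We have not proved that the rate in Theorem 4(a) is optimal for $d\ge3$. Also, Theorem 3 excludes bounds that are uniform over smooth targets, but it does not decide whether each individual smooth pair gives some higher integrability.

# Appendix: Detailed proofs

## A.1 Proof of Lemma 6

(a) The function $u_\phi$ is 1-Lipschitz, and $u_\phi\le\phi$ on $M$. Hence every minimizer $y$ in (1) satisfies $u_\phi(x)-u_\phi(y)=|x-y|$.

Let $x\notin M$ be a point of differentiability with two minimizers. By Lemma 5(b) they lie on one half-line from $x$. The nearer one, $y$, therefore belongs to some $A_j$, and $x=y+t\nabla u_\phi(y)$ for some $t$. As in [1], such points $x$ lie in countably many locally Lipschitz images of subsets of $M\times\mathbb R$. These are null because $\dim M+1<d$. Optimality follows from Lemma 5(a).

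Compactness of $M$ gives a further fact. If the minimizer for $(x,\phi)$ is unique, $x_j\to x$ and $\phi_j\to\phi$ uniformly, then all minimizers for $(x_j,\phi_j)$ converge to $T_\phi(x)$. In particular, $T_\phi$ is measurable.

(b) Let $u$ be a potential, $\phi=u|_M$, and $T$ any optimal map. For $\mu$ almost every $x$ and all $y\in M$,
$$|x-T(x)|+\phi(T(x))=u(x)\le|x-y|+\phi(y).$$
Thus $T=T_\phi$ almost everywhere.

(c) If $\phi_j\to\phi$, then $T_{\phi_j}\to T_\phi$ almost everywhere, and Fatou's lemma applies. If $\nu_j\to\nu$ weakly, choose 1-Lipschitz functions $\phi_j$ as in (b), vanishing at a fixed point. Every subsequence has a further subsequence converging uniformly to some $\phi$. Then $\nu_\phi=\nu$ and $T_\phi=T_\nu$, so the first assertion applies. ∎

## A.2 Proof of Theorem 1

Mutual singularity gives $T(x)\ne x$ almost everywhere. So $\mu$ is concentrated on the set $X$ of differentiability points $x$ for which $[x,T(x)]$ is saturated. On $X$ the gradient is determined by $T$. Hence $\mu_\eta$ does not depend on $u$.

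For $1\le i\le d$, $q\in\mathbb Q$ and $j\in\mathbb N$, let
$$H=\{p:p_i=q\},\qquad S=\{p\in H\cap A_j:\partial_iu(p)\ne0\}.$$
For every $x\in X$, the interior of $[x,T(x)]$ meets one of these countably many sets $S$. Fix one, extend $\nabla u|_S$ to a Lipschitz map $w:H\to\mathbb R^d$, and put
$$\Psi(p,t)=p-tw(p),\qquad (p,t)\in H\times\mathbb R .$$

Wherever $w$ is differentiable, $\det D\Psi(p,t)$ is a polynomial in $t$. For $p\in S$ its absolute value at $t=0$ is $|\partial_iu(p)|\ne0$. By Fubini's theorem, $\det D\Psi\ne0$ almost everywhere on $S\times\mathbb R$.

Let $Z$ be a Borel null set and $Z'=(S\times\mathbb R)\cap\Psi^{-1}(Z)$. The area formula gives $\int_{Z'}|\det D\Psi|=0$, so $Z'$ is null.

If $x\in X$ and the interior of its segment meets $S$ at $p$, then for some $t$,
$$x=\Psi(p,t),\qquad x-\eta\nabla u(x)=\Psi(p,t+\eta).$$
The points of this kind that land in $Z$ therefore belong to $\Psi(Z'-(0,\eta))$. This set is null, since $\Psi$ is locally Lipschitz. Summing over $S$ gives $\mu_\eta(Z)=0$.

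Now let $\eta<\ell$. Take $x,x'\in X$ with transport distances at least $\ell$, and set $z=x-\ell\nabla u(x)$ and $z'=x'-\ell\nabla u(x')$. Then
$$|x-z'|+|x'-z|\ge u(x)-u(z')+u(x')-u(z)=2\ell .$$
Consequently $|x-z'|^2+|x'-z|^2\ge|x-z|^2+|x'-z'|^2$, that is, $(x-x')\cdot(z-z')\ge0$.

The step sends $x$ to $(1-\eta/\ell)x+(\eta/\ell)z$. On a set of full $\mu$ measure it therefore has an inverse with Lipschitz constant $(1-\eta/\ell)^{-1}$. This gives the density bound. ∎

## A.3 Proof of Proposition 7

Let $\mathcal N$ be the unit normal bundle of $M$, a compact manifold of dimension $d-1$. Fix a Riemannian volume on $\mathcal N\times(0,\infty)$. For $(y,\omega)\in\mathcal N$ and $p\in T_yM$ with $|p|<1$, put
$$V(p,\omega)=p+\sqrt{1-|p|^2}\,\omega .$$
For smooth $f$ on $M$, define
$$F_f(y,\omega,t)=y-tV(\nabla f(y),\omega)$$
wherever $|\nabla f(y)|<1$.

When $x-y\notin T_yM$, let $\omega(x,y)$ be the normalized normal component of $x-y$. If $y$ minimizes $|x-\cdot|+f$ on $M$, the tangential part of $v(x,y)$ equals $\nabla f(y)$. If also $|\nabla f(y)|<1$, then
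$$\Gamma(x,y,t)=F_f(y,\omega(x,y),t).\tag{3}$$

By the chain rule, the absolute Jacobian of $F_f$ has the form $J(y,\omega,t,\nabla f(y),\nabla^2f(y))$. Here $J$ is a continuous function that does not depend on $f$.

**Lemma 10.** *If $Q_{y,V(p,\omega),t}-A$ is degenerate, then $J(y,\omega,t,p,A)=0$.*

*Proof.* Choose $f$ with gradient $p$ and Hessian $A$ at $y$, and write $v=V(p,\omega)$. Whenever $z=F_f(y,\omega,t)$, the point $y$ is critical for $|\cdot-z|-f$ on $M$. Differentiating this identity along any curve of parameters gives
$$(Q_{y,v,t}-A)(\dot y,e)=t^{-1}\big(e-(v\cdot e)v\big)\cdot\dot z\qquad\text{for all }e\in T_yM,$$
where the quadratic form on the left is polarized.

Take $e\ne0$ in its kernel. The vector $e-(v\cdot e)v$ is nonzero because $v\notin T_yM$. It is orthogonal to every $\dot z$, so $DF_f$ is not onto. ∎

**Step 1: dividing the distances among stages.** Choose $t_0\in(0,R)$ so that the open $2t_0$ neighbourhood $O_*$ of $M$ has volume less than $\delta/3$. Fix $b'\in(b,1)$ and consider the compact set
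$$Z=\{(y,\omega,t)\in\mathcal N\times[t_0,R]:|\nabla\phi_0(y)|\le b'\}.$$
On $Z$, let $\Lambda(y,\omega,t)$ be the largest eigenvalue of
$$Q_{y,V(\nabla\phi_0(y),\omega),t}-\nabla^2\phi_0(y).$$
This function is continuous. By Lemma 10, $J$ vanishes when $p=\nabla\phi_0(y)$ and $A=\nabla^2\phi_0(y)+\Lambda\,\mathrm{Id}$.

Put $\theta=\delta/(12(1+\operatorname{vol}Z))$. By compactness there is $h\in(0,1-b')$ such that on $Z$,
$$|p-\nabla\phi_0|\le h\ \text{ and }\ \|A-\nabla^2\phi_0-\Lambda\,\mathrm{Id}\|\le3h\quad\Longrightarrow\quad J\le\theta .\tag{4}$$
Choose $n\ge1$ with $nh>\max\Lambda$. For $0\le k<n$, let
$$Z_k=\{(y,\omega,t)\in Z:|\Lambda(y,\omega,t)-kh|<2h\}.$$
Each point of $Z$ lies in at most four of these sets.

For $y_0=T_{\phi_0}(x)$, write $\Lambda_x(t)=\Lambda(y_0,\omega(x,y_0),t)$. Since $Q_{y,v,t}$ is nonincreasing in $t$, hypothesis (2) gives $\Lambda_x\ge0$. Hence, for $\mu$ almost every $x$, the compact sets
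$$I_k(x)=\{t\in[t_0,R]:kh\le\Lambda_x(t)\le(k+1)h\},\qquad 0\le k<n,$$
cover $[t_0,R]$.

**Step 2: small perturbations.** Let $B$ be a closed ball containing the unit neighbourhood of $M$. Call $q(y)=\frac\lambda2|y|^2+a\cdot y+c$ a *$\lambda$-paraboloid*. We choose $\varepsilon<\min(1,\delta)$ so that every $\psi\in C(B)$ with $\|\psi\|_\infty<\varepsilon$ has two properties.

**(P1)** Outside a set of $\mu$ measure less than $\delta/n$, the point $y=T_{\phi_0+\psi}(x)$ satisfies $(y,\omega(x,y),t)\in Z_k$ for all $k$ and all $t\in I_k(x)$.

To obtain this, apply Lemma 6(c) to the conditions
$$x-y\notin T_yM,\qquad|\nabla\phi_0(y)|<b',\qquad\max_{t\in[t_0,R]}|\Lambda(y,\omega(x,y),t)-\Lambda_x(t)|<h .$$
They are open in $y$ and hold at $y=T_{\phi_0}(x)$.

**(P2)** Suppose $0\le\lambda\le nh$ and a $\lambda$-paraboloid $q$ satisfies $q\ge\psi$ on $B$, with equality at $y\in M$. Then its restriction to $M$ satisfies $|\nabla q(y)|\le h$ and $\|\nabla^2q(y)-\lambda\,\mathrm{Id}\|\le h$.

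To obtain this, let $Dq$ be the ambient gradient. Evaluating $q\ge-\varepsilon$ at distance $\sqrt\varepsilon$ from $y$ in the direction $-Dq(y)$ gives
$$|Dq(y)|\le(2+\lambda/2)\sqrt\varepsilon .$$
Since $\nabla^2q(y)=\lambda\,\mathrm{Id}+Dq(y)\cdot\mathrm{II}_y$, property (P2) holds for small $\varepsilon$.

**Step 3: induction.** Let $\mathcal U_{-1}$ be the open ball of radius $\varepsilon$ about $0$ in $C(B)$. For $k=0,\dots,n-1$, we construct open sets $\mathcal U_k\subset\mathcal U_{k-1}$ and $O_k\subset\mathbb R^d$ such that:

1. $\mathcal U_k$ contains a minimum $\psi_k$ of finitely many $kh$-paraboloids.
2. $\mathcal L_d(O_k)\le\theta\operatorname{vol}Z_k+\delta/(3n)$.
3. Every $\psi\in\mathcal U_k$ satisfies
$$\mu\{x:\Gamma(x,T_{\phi_0+\psi}(x),t)\in O_k\text{ for all }t\in I_k(x)\}>1-\delta/n.\tag{5}$$

Take $\psi_0=0$. For $k\ge1$, the function $\psi_{k-1}-\frac{kh}2|\cdot|^2$ is concave on $\mathbb R^d$. It is therefore a uniform limit on $B$ of minima of finitely many affine functions. So $\mathcal U_{k-1}$ contains a function $\psi_k=\min_iq_i$ of the required form.

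Partition $M$ into Borel sets $M_i$ on which $\psi_k=q_i$, and put $f_i=\phi_0+q_i$. By (P2) and (4), the Jacobian of $F_{f_i}$ is at most $\theta$ on $Z_k\cap\{y\in M_i\}$. The area formula shows that
$$\bigcup_iF_{f_i}\big(Z_k\cap\{y\in M_i\}\big)$$
has measure at most $\theta\operatorname{vol}Z_k$. Enclose this set in an open set $O_k$ satisfying item 2.

If $y=T_{\phi_0+\psi_k}(x)$ lies in $M_i$, then it also minimizes $|x-\cdot|+f_i$, because $q_i\ge\psi_k$ with equality at $y$. Thus (3) and (P1) give (5) for $\psi=\psi_k$.

Since $I_k(x)$ is compact and $O_k$ is open, Lemma 6(c) shows that (5) holds on an open neighbourhood of $\psi_k$. Let $\mathcal U_k$ be its intersection with $\mathcal U_{k-1}$. This completes the induction.

Finally, set
$$\phi=\phi_0+\psi_{n-1},\qquad E=O_*\cup\bigcup_kO_k .$$
Then $\mathcal L_d(E)<\delta/3+4\theta\operatorname{vol}Z+\delta/3<\delta$. The function $\psi_{n-1}$ belongs to every $\mathcal U_k$, so (5) covers all $t\in[t_0,R]$ outside a set of $\mu$ measure less than $\delta$. The values $t\le t_0$ are covered by $O_*$. ∎

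## A.4 Proof of Theorem 2

For positive rationals $a<R$ and $j\in\mathbb N$, let $\mathcal B_{a,R,j}$ be the set of $\nu\in\mathcal D(M)$ for which $\ell<a$ and $\int\Phi(\rho_\eta)\le j$ for some $\eta\in[a,R]$. Every target that fails the conclusion belongs to one of these sets, so it suffices to show that each is nowhere dense.

Fix $\nu_*\in\mathcal B_{a,R,j}$ and $\kappa>0$. We will find a density within $2\kappa$ of $\nu_*$ that has a neighbourhood disjoint from $\mathcal B_{a,R,j}$.

**Step 1: creating a beam.** Write $\nu_*=\nu_{\phi_*}$ and $u_*=u_{\phi_*}$. Choose $x_*\in\operatorname{spt}\mu$ such that $y_*=T_{\phi_*}(x_*)$ satisfies $|x_*-y_*|<a$. As $\varepsilon\downarrow0$, the sets
$$D_\varepsilon=\{x:|x-y_*|+\phi_*(y_*)\le u_*(x)+4\varepsilon\}$$
decrease to the set where $y_*$ is a minimizer. That set has $\mu$ measure $\nu_*(\{y_*\})=0$. Fix $\varepsilon$ with $\mu(D_\varepsilon)<\kappa$.

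Since $\mu$ has a density, we can choose $x_1\in\operatorname{spt}\mu\setminus M$ with
$$|x_1-x_*|<\varepsilon/2,\qquad|x_1-y_*|<a,\qquad x_1-y_*\notin T_{y_*}M .$$
Put $v_1=v(x_1,y_*)$ and
$$\phi_0(y)=\phi_*(y_*)-2\varepsilon+v_1\cdot(y-y_*)+L|y-y_*|^4,$$
where $L$ is so large that $Ls^4-2s\ge-\varepsilon$ for all $s\ge0$. Then
$$u_{\phi_0}(x)\ge|x-y_*|+\phi_*(y_*)-3\varepsilon\qquad\text{for all }x.\tag{6}$$

Because $|x_1-y|\ge v_1\cdot(x_1-y)$, the point $y_*$ is the unique minimizer for $(x_1,\phi_0)$. It follows that $u_{\phi_0}(x_1)<u_*(x_1)-\varepsilon$.

At $y_*$ we have $|\nabla\phi_0|<1$ and $\nabla^2\phi_0=v_1\cdot\mathrm{II}$. Hence
$$\big(Q_{y_*,v_1,R}-\nabla^2\phi_0(y_*)\big)(e)=\frac{|e|^2-(v_1\cdot e)^2}{R},$$
which is positive definite.

By continuity of minimizers, there is a ball $X$ about $x_1$ on which (2) holds with some $b<1$, and on which
$$u_{\phi_0}<u_*-\varepsilon,\qquad|x-T_{\phi_0}(x)|<a .$$
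Let $m=\mu(X)>0$. This number is now fixed.

**Step 2: compressing the beam.** Apply Proposition 7 to $m^{-1}\mu|_X$ with a small $\delta<\varepsilon$, obtaining $\phi$ and $E$. Set $\hat\phi=\min(\phi_*,\phi)$.

On $X$ we have $u_\phi<u_*$, so $T_{\hat\phi}=T_\phi$ there. If $\delta$ is small, Lemma 6(c) gives $|x-T_\phi(x)|<a$ on nearly all of $X$. Thus $\nu=\nu_{\hat\phi}$ satisfies
$$\mu\{x:|x-T_\nu(x)|<a,\ \ \Gamma(x,T_\nu(x),t)\in E\text{ for all }t\in[0,R]\}>m/2.\tag{7}$$
By Lemma 6(c), condition (7) is weakly open in $\nu$.

Outside $D_\varepsilon$, inequality (6) gives $u_\phi>u_*$, so $T_{\hat\phi}=T_{\phi_*}$ there. Hence $\nu_{\hat\phi}=\nu'+\sigma$ for nonnegative measures with $\nu'\le\nu_*$ and $\sigma(M)<\kappa$.

Replace $\sigma$ by a weakly close measure of the same mass that has a density on $M$. This gives an element of $\mathcal D(M)$ within $2\kappa$ of $\nu_*$, and (7) holds throughout a neighbourhood of it.

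**Step 3: the integral.** Suppose $\nu$ satisfies (7) and $\eta\in[a,R]$. For the points counted in (7) we have $\eta-|x-T_\nu(x)|\in[0,R]$, so $\mu_\eta(E)>m/2$.

The part of $E$ where $\rho_\eta\le m/(4\delta)$ carries mass at most $m/4$. Therefore
$$\int\Phi(\rho_\eta)\,d\mathcal L_d\ge\frac m4\inf_{s\ge m/(4\delta)}\frac{\Phi(s)}s .$$
The right side exceeds $j$ if $\delta$ was chosen small enough. The neighbourhood found in Step 2 is then disjoint from $\mathcal B_{a,R,j}$. ∎

## A.5 Proof of Theorem 3

Take $\phi_0=0$. Then $T_{\phi_0}=\pi$ and $v$ is normal to $M$. For unit tangent vectors $e$,
$$Q_{y,v,R}(e)=1/R+v\cdot\mathrm{II}_y(e)\ge0,$$
so (2) holds. Apply Proposition 7 with a tolerance $\delta'<\delta/2$, and set
$$W_x=\{y\in M:|y-\pi(x)|<\delta,\ \ \Gamma(x,y,t)\in E\text{ for all }t\in[0,R]\}.$$

If $\delta'$ is small, Lemma 6(c) gives $|T_\phi-\pi|<\delta$ outside a set of $\mu$ measure less than $\delta/2$. Thus $\mu\{x:T_\phi(x)\in W_x\}>1-\delta$.

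By Lemma 6(c) again, the same inequality holds for $T_\nu$ whenever $\nu$ is weakly close to $\nu_\phi$. Smooth positive densities are weakly dense among probability measures on $M$, which completes the proof. ∎

## A.6 Proof of Theorem 4

### Part (a)

Let $n=\lfloor(\log_8N)/(d-1)\rfloor$. For $\xi\in[0,1)^{d-1}$ and $1\le j\le n$, let $a_j(\xi)$ be the centre of the dyadic cube of side $2^{-2n-j}$ containing $\xi$. Put
$$Y(\xi)=\frac1n\sum_{j=1}^na_j(\xi),\qquad c(\xi)=\frac1{2n}\sum_{j=1}^n|a_j(\xi)-Y(\xi)|^2 .$$
Both functions are constant on the dyadic cubes of side $8^{-n}$, which we call *cells*. There are at most $N$ cells. Each coordinate of $Y$ is a nondecreasing function of the same coordinate of $\xi$, and distinct cells give distinct values of $Y$. The *core* of a cell is the concentric cube of half its side.

**Optimality.** We have
$$P(\xi,\xi'):=\tfrac12|\xi-Y(\xi')|^2+c(\xi')=\frac1{2n}\sum_j|\xi-a_j(\xi')|^2 .$$
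Every term on the right is minimized by $\xi'=\xi$. If $\xi$ is in a core and $\xi'$ is in another cell, the term $j=n$ gives
$$P(\xi,\xi')\ge P_0+\Delta,\qquad\text{where }P_0:=P(\xi,\xi)\le d\,16^{-n},\quad\Delta:=\frac{64^{-n}}{4n}.$$

On $[0,\infty)$, the function $G(p)=\sqrt{1+2p}-1$ is increasing and 1-Lipschitz, with $p-p^2/2\le G(p)\le p$. For large $n$ we have $(P_0+\Delta)^2<2\Delta$. Therefore
$$\begin{aligned}|(\xi,0)-(Y(\xi'),1)|+c(\xi')&\ge1+G(P_0+\Delta)\\&>1+P_0\ \ge\ |(\xi,0)-(Y(\xi),1)|+c(\xi).\end{aligned}$$
So for $\xi$ in a core, the segment from $(\xi,0)$ to $(Y(\xi),1)$ is saturated for
$$u(x)=\min_{\xi'}\big(|x-(Y(\xi'),1)|+c(\xi')\big).$$

Write $Y_s(\xi)=(1-s)\xi+sY(\xi)$. Let $\mu$ be uniform on
$$\{(Y_s(\xi),s):\xi\text{ in a core},\ 0\le s\le\tfrac12\}.$$
For $s<1$, the map $Y_s$ is injective and is a homothety of ratio $1-s$ on each cell. The cells thus contribute disjoint pieces of equal volume, with total volume at least $4^{-d}$.

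Let $\nu$ be uniform on the points $(Y(\xi),1)$. Then $(\mu,\nu)\in\mathcal A_N$, and transport along the segments is optimal by Lemma 5(a). All transport distances are less than 2.

**Compression.** For $\eta\le3$, the overshooting mass lands in
$$E=\{(Y_s(\xi),s):\xi\in[0,1)^{d-1},\ 1\le s\le4\}.$$
Fix $s\in[1,4]$ and let $k=\lfloor n/s\rfloor$. On a dyadic cube of side $w=2^{-2n-k}$,
$$Y_s(\xi)=\text{const}+\Big(1-\frac{sk}n\Big)\xi-\frac sn\sum_{j>k}\big(\xi-a_j(\xi)\big).$$
Here $0\le1-sk/n\le s/n$, and each coordinate of the sum is at most $w/2$ in absolute value. The image of the cube therefore lies in a cube of side $2sw/n$.

Summing over cubes and integrating in $s$ gives $\mathcal L_d(E)\le3(8/n)^{d-1}$. ∎

### Part (b)

Let $y_i$ be the atoms of $\nu$. Let $\Theta_i$ be the set of unit vectors $\omega$ for which $\sigma_{i,\omega}=[y_i+\omega/2,\,y_i]$ is saturated.

By Lemma 5(b), the sectors swept out by these segments for distinct atoms overlap only in null sets. Writing $|\cdot|$ for arclength on the circle as well as for area, every closed set $W$ therefore satisfies
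$$\sum_i\big|\{\omega\in\Theta_i:\sigma_{i,\omega}\subset W\}\big|\le8|W|.\tag{8}$$
In particular, $\sum_i|\Theta_i|\le C$.

Almost every source point has the form $y_i+r\omega$, with $\omega\in\Theta_i$ and $r\le\sqrt2$, and moves to $y_i+(r-\eta)\omega$. By polar coordinates, $\mu_\eta$ is at most a constant times the sum over $i$ of the images of $ds\,d\omega$ on $[-3,3]\times\Theta_i$ under $(s,\omega)\mapsto y_i+s\omega$.

Fix $t\in(0,1]$. The part with $|s|<t$ has mass at most $Ct$. The rest has density at most $C\sum_i(g_i^++g_i^-)$, where
$$g_i^\pm(z)=\frac{1}{|z-y_i|}\,\mathbf 1\Big\{t\le|z-y_i|\le3,\ \ \pm\frac{z-y_i}{|z-y_i|}\in\Theta_i\Big\}.$$
Fix a sign and omit it. We claim that
$$\Big\|\sum_ig_i\Big\|_2^2\le C\log(N/t).\tag{9}$$
The Cauchy–Schwarz inequality, with $t=|E|$, then proves (b).

The diagonal terms in (9) sum to at most $C\log(3/t)$. For $i\ne j$ and $z$ with $g_i(z)g_j(z)\ne0$, let $\omega\in\Theta_i$ and $\omega'\in\Theta_j$ be the associated directions. Put $\theta=|\sin\angle(\omega,\omega')|$ and $\theta_0=(t/N)^{10}$.

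**The range $\theta>\theta_0$.** Off the line through $y_i$ and $y_j$, the map $z\mapsto(\omega,\omega')$ is injective, and
$$\frac{dz}{|z-y_i|\,|z-y_j|}=\frac{d\omega\,d\omega'}{\theta}.$$
Fix $(i,\omega)$ and consider $2^{-k-1}<\theta\le2^{-k}$. Every relevant segment $\sigma_{j,\omega'}$ lies in a fixed bounded region and within $4\cdot2^{-k}$ of the line $y_i+\mathbb R\omega$. By (8), these pairs $(j,\omega')$ have total angular measure at most $C2^{-k}$.

After summing over $i$ and integrating over $\omega$, each dyadic range of $\theta$ contributes at most $C$. There are at most $C\log(N/t)$ such ranges.

**The range $\theta\le\theta_0$.** Fix $i\ne j$ and let $b=|y_i-y_j|$. We bound the area of the set of relevant points $z$.

If $b\ge\sqrt{\theta_0}$, note that the triangle with vertices $z,y_i,y_j$ has area at most $C\theta_0$. Thus $z$ lies within $C\sqrt{\theta_0}$ of a fixed line, in a set of area at most $C\sqrt{\theta_0}$.

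If $b<\sqrt{\theta_0}$, put $e=(y_i-y_j)/b$ and $p=(u(y_i)-u(y_j))/b$. Since $\omega\in\Theta_i$,
$$u(y_i)+\tfrac12\le u(y_j)+|be+\omega/2|\le u(y_j)+\tfrac12+b\,\omega\cdot e+b^2 .$$
Hence $\omega\cdot e\ge p-b$, and symmetrically $\omega'\cdot e\le p+b$. Also $|\omega-\omega'|\le2b/t$, so $|\omega\cdot e-p|\le3b/t$. This confines $\omega$ to arcs of total length at most $C\sqrt{b/t}$.

In both cases the area is at most $C\theta_0^{1/4}t^{-1/2}$. Since $g_ig_j\le t^{-2}$, the total contribution of this range is at most
$$CN^2\theta_0^{1/4}t^{-5/2}\le C .$$
This proves (9). ∎
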